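# Support recovery from nearly linearly many noisy Fourier measurements by Orthogonal Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many noisy Fourier measurements Orthogonal Matching Pursuit (OMP) needs to find the support of an $s$-sparse signal in $\mathbb C^n$ in exactly $s$ iterations. Lin and Li (2013) proved that $O(s(s+\log n))$ independent random frequencies suffice, simultaneously for all signals on a fixed support whose nonzero entries exceed a constant multiple of the noise level. We obtain this conclusion, with the same constant, from $s^{1+o(1)}\log n$ frequencies. Each frequency is still uniformly distributed, but they are drawn along random multidimensional arithmetic progressions. With independent uniform frequencies, our guarantee requires order $s^2$ measurements. We also remove a factor $\sqrt s$ from the magnitude condition for $l_\infty$ bounded noise. Finally, we prove a lower bound for every choice of frequencies. For $n=s^a$ with fixed $a\ge2$, the optimal number of Fourier measurements for this guarantee is $s\exp((\log s)^{1/2+o(1)})$.

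*Keywords:* Orthogonal Matching Pursuit; Compressed sensing; Support recovery; Partial Fourier matrices; Arithmetic Kakeya sets

## 1. Introduction

The basic problem of compressed sensing is to reconstruct a vector $x\in\mathbb C^n$ with at most $s$ nonzero entries from
$$y=Ax+z,\tag{1.1}$$
where $A$ is an $m\times n$ matrix, $m\ll n$, and $z$ is noise. Fourier matrices are of special interest, since they occur in applications and admit fast multiplication. Without noise, basis pursuit recovers a fixed signal from $O(s\log n)$ random Fourier measurements [3].

OMP is a simple greedy alternative which selects one index per iteration. We ask when it selects precisely the support of $x$. Guarantees come in two kinds.

- *Uniform recovery:* one draw of $A$ works for all supports.
- *Nonuniform recovery:* the signal, or at least its support, is fixed before $A$ is drawn.

For Fourier matrices, the uniform guarantees based on coherence use at least order $s^2$ random [11] or deterministic [22] frequencies. Fewer suffice if OMP may run for more than $s$ iterations and select wrong indices [23]. Better bounds are also available for random signals with decaying coefficients [17].

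In the nonuniform setting, Tropp and Gilbert [20] showed that $O(s\log n)$ Gaussian or Bernoulli measurements suffice. Refinements and noisy versions appear in [5,9,12]. These proofs use independence between columns, which Fourier matrices lack. For independent random frequencies, Kunis and Rauhut [11] controlled the first iteration with $O(s\log n)$ measurements. Lin and Li [12, Theorem 4.10 and Remark 4.11(c)] controlled all iterations, for all signals on a fixed support. With failure probability $\beta$ and $\|z\|_2\le b$, their conditions are
$$m\ge C\delta^{-2}s\bigl(s+\log(n-s)+\log\beta^{-1}\bigr),\qquad \min_{x_i\ne0}|x_i|\ge\frac{2b}{1-2\delta}.\tag{1.2}$$
We know of no earlier bound subquadratic in $s$, for any distribution of frequencies, that covers arbitrary supports and coefficients. Rauhut [15] showed that independent uniform frequencies cannot serve all signals on a fixed support when $m$ is below order $s^{3/2}$.

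Our first contribution reduces the number of Fourier measurements to $s^{1+o(1)}\log n$ and keeps the magnitude condition in (1.2). The algorithm is unchanged. What changes is the joint distribution of the frequencies. The same magnitude condition also handles $\|A^*z\|_\infty\le b$, where [12, Theorems 4.3 and 4.12] lose a factor of order $\sqrt s$.

Our second contribution is a converse. No choice of frequencies gives this guarantee with $s\,(\log n)^{O(1)}$ measurements. The two bounds together identify the optimal oversampling factor as $\exp((\log s)^{1/2+o(1)})$.

Several ideas come from other subjects. Sampling on a random arithmetic progression hashes the support into buckets, as in sparse Fourier algorithms [7]. For OMP we need to control the *heaviest* bucket, and for one-dimensional linear hashing Knudsen's bound [10] loses a power of $s$. We therefore use progressions of high dimension. Our analysis adapts to the torus the potential method that Jaber, Kumar and Zuckerman [8] developed over $\mathbb F_2$. It also uses a moment count of the kind going back to Mehlhorn and Vishkin [13]. The converse uses the arithmetic Kakeya sets of Green and Ruzsa [6] and Raghavan's form of the Freiman–Ruzsa theorem [14]. Bakshi et al. [1] earlier used arithmetic Kakeya sets against linear hashing.

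Section 2 describes OMP and gives a sufficient and a necessary condition for its success. Section 3 defines the measurement ensembles and Section 4 states the results. The upper bounds are proved in Section 5 and the lower bounds in Section 6.

We write $[n]=\{1,\dots,n\}$, $\mathbb T=\mathbb R/\mathbb Z$ and $\chi(t)=e^{2\pi\mathrm i t}$. For $\theta\in\mathbb T^d$, $\|\theta\|$ is the largest distance of a coordinate from $\mathbb Z$. The $j$th column of $A$ is $A_j$, and $A_U$ consists of the columns indexed by $U$. All measurement matrices have unit columns, and $G=A^*A$. Logarithms are natural unless a base is shown. The constant $C$ may change from line to line.

## 2. Orthogonal Matching Pursuit

The algorithm is as follows.

1. Start with $r_0=y$, $\Omega_0=\emptyset$ and $t=1$.
2. Obtain $\Omega_t$ by adding to $\Omega_{t-1}$ the smallest $j$ that maximizes $|A_j^*r_{t-1}|$.
3. Let $r_t$ be the component of $y$ orthogonal to the range of $A_{\Omega_t}$.
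4. Return $\Omega_t$ if the stopping rule holds. Otherwise increase $t$ and repeat from Step 2.

For $T\subset[n]$, define
$$\nu(A,T)=\max_{j\in[n]}\sum_{i\in T\setminus\{j\}}|G_{ji}|.$$
This is a local version of Tropp's cumulative coherence [19], and our first lemma is a variant of the usual coherence argument.

**Lemma 2.1.** *Let $\nu(A,T)<\delta<1/2$ and $b\ge0$. Let $x\neq0$ have support $S\subset T$, with $|x_i|\ge 2b/(1-2\delta)$ on $S$. In each of the following cases, OMP applied to (1.1) returns $S$ after exactly $|S|$ iterations.*

*(a) $\|z\|_2\le b$, and the stopping rule is $\|r_t\|_2\le b$.*

*(b) $\|A^*z\|_\infty\le b$, and the stopping rule is $\|A^*r_t\|_\infty\le b/(1-\delta)$.*

**Proof.** In both cases $\|A^*z\|_\infty\le b$. Suppose $\Omega_t\subset S$. Then $r_t=Av+z$, where $v$ is supported in $S$ and agrees with $x$ on $S\setminus\Omega_t$. With $c=A^*r_t$ and $V=\|v\|_\infty$,
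$$|c_j-v_j|\le\nu(A,T)V+b\qquad(j\in[n]).\tag{2.1}$$

If $\Omega_t\ne S$, then $V>0$ and $(1-2\delta)V\ge2b$. Hence
$$\max_{i\in S}|c_i|>(1-\delta)V-b\ge\delta V+b\ge\max_{j\notin S}|c_j|.$$
In particular $\|r_t\|_2\ge\|c\|_\infty>b/(1-2\delta)$, so OMP does not stop. Since $c$ vanishes on $\Omega_t$, the next index lies in $S\setminus\Omega_t$.

If $\Omega_t=S$, then $\|r_t\|_2\le\|z\|_2$. Also $c$ vanishes on $S$, so (2.1) gives $V\le\delta V+b$ and then $\|c\|_\infty\le\delta V+b\le b/(1-\delta)$. Thus OMP stops. ∎

For the converse we only look at the first iteration. Given $\Gamma\ge1$, call $A$ **$\Gamma$-reliable on $T$** if the first index selected from $Ax+z$ lies in $\operatorname{supp}x$ whenever
$$0\ne x\in\mathbb C^n,\quad \operatorname{supp}x\subset T,\quad z\in\mathbb C^m,\quad \min_{x_i\neq0}|x_i|\ge\Gamma\|z\|_2 .$$
By Lemma 2.1, $\nu(A,T)<1/4$ implies $4$-reliability. Conversely, reliability forces bounded cumulative coherence inside $T$.

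**Lemma 2.2.** *If $A$ is $\Gamma$-reliable on $T$, then $\sum_{i\in T}|G_{ji}|\le2\Gamma^2$ for every $j\in T$.*

**Proof.** We may assume $|T|\ge2$. Take a nonempty $U\subset T$ with $A_U$ injective, and $j\in T\setminus U$. Put
$$H=(A_U^*A_U)^{-1},\qquad w=HA_U^*A_j,\qquad\Delta=\|A_j-A_Uw\|_2 .$$
We claim that
$$\|w\|_1\le1-\Delta^2/(2\Gamma^2).\tag{2.2}$$

Let $D$ be a diagonal unitary matrix with $w_i=D_{ii}|w_i|$. Taking real and imaginary parts entrywise, set $R=\operatorname{Re}(D^*HD)$ and $a=\operatorname{Im}(D^*HD\mathbf 1)$. The matrix $R$ is symmetric, and $R_{ii}=H_{ii}\ge1$ because the columns have unit norm.

Fix $\tau>0$. As in Bang's lemma [2], choose $\varepsilon\in\{\pm1\}^U$ maximizing $\tau\varepsilon^{\mathsf T}R\varepsilon+2a^{\mathsf T}\varepsilon$. Comparison with a single sign change gives
$$\varepsilon_i(a+\tau R\varepsilon)_i\ge\tau R_{ii}\ge\tau .$$
Define $c=D(\mathbf 1+\mathrm i\tau\varepsilon)$ and $x_U=Hc$, with $x=0$ off $U$. Since $\operatorname{Im}(D^*x_U)=a+\tau R\varepsilon$, we have $|x_i|\ge\tau$ on $U$.

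Take $z=\tau(A_j-A_Uw)/(\Gamma\Delta)$, or $z=0$ if $\Delta=0$. Then $\Gamma\|z\|_2\le\tau$, and $y=Ax+z$ satisfies
$$A_U^*y=c,\qquad \operatorname{Re}A_j^*y=\operatorname{Re}w^*c+\tau\Delta/\Gamma=\|w\|_1+\tau\Delta/\Gamma .$$
Reliability gives $\|w\|_1+\tau\Delta/\Gamma\le\|c\|_\infty\le1+\tau^2/2$. Taking $\tau=\Delta/\Gamma$, or $\tau\to0$ if $\Delta=0$, proves (2.2).

Next we show that $A_T$ is injective. Otherwise take a relation $\sum\alpha_iA_i=0$ with minimal nonempty support in $T$. If it has two terms, two signals with disjoint supports give the same data, contradicting reliability. If it has at least three, let $j$ index its smallest coefficient in modulus and let $U$ consist of the other indices. Then $\|w\|_1\ge2$, contradicting (2.2).

Now put $E=(A_T^*A_T)^{-1}$ and $U=T\setminus\{j\}$. The block inverse formula gives $E_{jj}=\Delta^{-2}$ and $E_{ij}=-w_i\Delta^{-2}$. By (2.2),
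$$E_{jj}-\sum_{i\ne j}|E_{ji}|\ge\frac1{2\Gamma^2}\qquad(j\in T).$$
Looking at a largest coordinate of $v$, as in [21], we get $\|Ev\|_\infty\ge\|v\|_\infty/(2\Gamma^2)$ for all $v$. So the absolute row sums of $E^{-1}$ are at most $2\Gamma^2$. ∎

## 3. Random measurement ensembles

The *Fourier matrix* with frequencies $\omega_1,\dots,\omega_m\in\mathbb T$, repetitions allowed, is
$$A=m^{-1/2}\bigl(\chi(-\omega_lk)\bigr)_{l\in[m],\,k\in[n]}.$$
Its Gram matrix is $G_{jk}=g(j-k)$, where $g(u)=m^{-1}\sum_l\chi(\omega_lu)$.

Let $\mathbb G$ be either $\mathbb T$ or its subgroup $\{0,1/n,\dots,(n-1)/n\}$. Our results cover both models, with no arithmetic assumption on $n$. In [11,12] the frequencies are independent and uniform on $\mathbb G$. We use the following ensembles.

- *Progression Fourier matrix with parameters $(q,d,B)$.* For $l\in[B]$, draw $\alpha^{(l)}\in\mathbb G$ and $\xi^{(l)}\in\mathbb G^d$ uniformly and independently. The $m=Bq^d$ frequencies are
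$$\alpha^{(l)}+k_1\xi^{(l)}_1+\dots+k_d\xi^{(l)}_d,\qquad l\in[B],\quad k_1,\dots,k_d\in\{0,\dots,q-1\}.$$
Each is uniform on $\mathbb G$. In the discrete model, $A$ consists of rescaled rows of the discrete Fourier matrix. We always take $q\ge2$ and $d\ge3$.
- *Sparse Bernoulli matrix with parameters $(q,B)$* [4]. The rows form $B$ blocks of size $q$. In each block, each column has one nonzero entry $\pm B^{-1/2}$. All positions and signs are independent and uniform.

To estimate the Gram matrix of the first ensemble, define
$$\kappa(t)=\min\Bigl\{1,\frac1{2q\|t\|}\Bigr\},\qquad \bar\kappa=\int_{\mathbb T}\kappa=\frac{1+\log q}{q},\qquad K(\theta)=\prod_{a=1}^d\kappa(\theta_a).$$
Summing geometric series gives
$$|g(u)|\le\frac1B\sum_{l=1}^BK(u\xi^{(l)}).\tag{3.1}$$
The function $1/\kappa$ is at least $1$ and is $2q$-Lipschitz. Hence $\log\kappa$ is $2q$-Lipschitz, and every nonnegative combination $F$ of translates of $K$ satisfies
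$$F(\theta')\le e^{2qd\|\theta-\theta'\|}F(\theta).\tag{3.2}$$
In particular,
$$F\ge e^{-1}\max F\quad\text{on a cube of volume }(qd)^{-d}.\tag{3.3}$$

## 4. Main results

### 4.1. Progression Fourier matrices

**Theorem 4.1.** *Fix $\delta\in(0,1/2)$. Let $n\ge2$, $s\in[n]$ and $\beta\in(0,1)$, and put $\lambda=3+\log(s/\beta)$. There are parameters $(q,d,B)$, depending only on $n,s,\beta,\delta$, with*
$$m=Bq^d\le s\log n\cdot\min\Bigl\{\beta^{-1}e^{C\lambda^{1/2}\log\lambda},\ e^{C\lambda^{2/3}\log\lambda}\Bigr\},\qquad C=C(\delta),\tag{4.1}$$
*for which the progression Fourier matrix has the following property. For every fixed $T\subset[n]$ with $|T|\le s$, we have $\nu(A,T)<\delta$ with probability at least $1-\beta$.*

*On this event, let $x\ne0$ be any signal supported in $T$ whose nonzero entries satisfy*
$$|x_i|\ge\frac{2b}{1-2\delta}.\tag{4.2}$$
*Then OMP returns $\operatorname{supp}x$ from $y=Ax+z$ in exactly $|\operatorname{supp}x|$ iterations*

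*(a) for every $z$ with $\|z\|_2\le b$, under the stopping rule $\|r_t\|_2\le b$;*

*(b) for every $z$ with $\|A^*z\|_\infty\le b$, under the stopping rule $\|A^*r_t\|_\infty\le b/(1-\delta)$.*

**Remark 4.2.** For $\beta\ge e^{-\sqrt{\log s}}$, the first bound in (4.1) is
$$m\le s\,e^{O(\sqrt{\log s}\,\log\log s)}\log n .$$
The second gives $m\le s^{1+o(1)}\log n$ even when $\beta$ is any fixed negative power of $s$. For extremely small $\beta$, or when $\log n$ is nearly as large as $s$, the count (1.2) can still be smaller. Both the coefficients and the noise in Theorem 4.1 may depend on $A$.

**Theorem 4.3.** *In the setting of Theorem 4.1, let $z\sim N(0,\sigma^2I_m)$ be independent of $A$, and put $b=\sigma\sqrt{2\log(2n/\beta)}$. With probability at least $1-2\beta$, OMP with the stopping rule in (b) returns the support of every nonzero $x$ supported in $T$ that satisfies (4.2).*

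The corresponding level in [12, Theorem 4.13] is of order $\sigma\sqrt m$.

### 4.2. Arbitrary Fourier matrices

**Theorem 4.4.** *Let $s$ be sufficiently large, let $n\ge s^2$, and put*
$$M=\exp\Bigl(\frac{\sqrt{\log s}}{(\log\log s)^2}\Bigr).$$
*There is a set $T\subset[n]$ of size $s$ such that every $m\times n$ Fourier matrix that is $\Gamma$-reliable on $T$, with $2\Gamma^2\le M$, has $m>Ms$.*

The frequencies may even be chosen with knowledge of $T$. Let $m_*(s,n)$ be the least $m$ for which some random $m\times n$ Fourier matrix is $4$-reliable on each fixed set of size $s$ with probability at least $0.99$. Theorem 4.1 with $\delta=1/4$ and Theorem 4.4 give the following.

**Corollary 4.5.** *As $s\to\infty$, uniformly for $s^2\le n\le\exp(e^{\sqrt{\log s}})$,*
$$m_*(s,n)=s\exp\bigl((\log s)^{1/2+o(1)}\bigr).$$

### 4.3. Comparison with other ensembles

The first part of the next proposition shows that Theorem 4.1 cannot hold for the sampling model of [12]. The second is a routine calculation. It shows that the extra factor in Corollary 4.5 is caused by the Fourier structure.

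**Proposition 4.6.** *Fix $T\subset[n]$ with $|T|=s\geq2$.*

*(a) Let $A$ be a Fourier matrix with independent uniform frequencies in $\mathbb G$, or a matrix with independent symmetric entries $\pm m^{-1/2}$. If $A$ is $\Gamma$-reliable on $T$ with probability greater than $11/12$, then $m\ge(s-1)^2/(48\Gamma^4)$.*

*(b) The probability and recovery statements of Theorem 4.1 hold for a sparse Bernoulli matrix with $O(\delta^{-2}s\log(n/\beta))$ rows.*

**Remark 4.7.** Our lower bounds concern simultaneous noisy recovery of all complex signals supported in $T$. We make no claim about the question in [11,20] for a single signal and independent frequencies.

## 5. Proofs for main results related to upper bounds

### 5.1. Lemmas

Fix $T\subset[n]$ with $|T|\le s$, and let $\xi$ be uniform on $\mathbb G^d$. Define
$$X_j(\xi)=\sum_{u\in T\setminus\{j\}}K((u-j)\xi),\qquad L(\xi)=\max_{\theta\in\mathbb T^d}\sum_{u\in T}K(u\xi-\theta).$$
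Thus $X_j\le L\le s$. We bound the mean of $X_j$, and then give two estimates for the maximum load $L$.

**Lemma 5.1.** *For every $j\in[n]$, $\ \mathbb EX_j\le s(3\bar\kappa)^d+6(3/4)^d$.*

**Proof.** In the continuous model each term has mean $\bar\kappa^d$. In the discrete model, let $N\ge2$ be the additive order of $u-j$ modulo $n$. Since $\kappa(t)$ is nonincreasing in $\|t\|$,
$$\mathbb E\kappa((u-j)\xi_a)=\frac1N\sum_{k=0}^{N-1}\kappa(k/N)\le\frac1N+\bar\kappa\le\max\Bigl\{3\bar\kappa,\frac3{2N}\Bigr\}.$$
At most $N$ residues have order $N$. Finally, $\sum_{N\ge2}N(3/(2N))^d\le8(3/4)^d\sum_{N\ge2}N^{-2}\le6(3/4)^d$, because $d\ge3$. ∎

The next lemma is the main step.

**Lemma 5.2.** *Let $p$ be a prime, put $\gamma=1/\log_2p$, and assume $p\ge4qd\,s^\gamma$. Put*
$$L_0=(d\log(qd))^{1/\gamma},\qquad L_1=2e^2qd\,L_0 .$$
*Then for every $\Lambda\ge1$,*
$$\mathbb P(L(\xi)\ge\Lambda L_1)\le e^3p^2s\bar\kappa^d/\Lambda .$$

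**Proof.** *Step 1: a potential that only sees pairs.* For $a\geq0$ let $\psi(a)=\exp((1+a)^\gamma)$ and $\varphi(a)=a\psi(a)$. We claim that for $a_1,\dots,a_p\ge0$,
$$\varphi\Bigl(\sum_ia_i\Bigr)\le\sum_i\varphi(a_i)+p^2\sum_{i<i'}\varphi(a_i)\varphi(a_{i'}).\tag{5.1}$$
Order the numbers so that $a_1\ge a_2\ge\cdots$. Let $\Sigma$ be their sum, and put $X=1+a_1$ and $Y=1+a_2$. Concavity, $X\ge Y$ and $p^\gamma=2$ give
$$(1+\Sigma)^\gamma-X^\gamma\le(X+(p-1)Y)^\gamma-X^\gamma\le(pY)^\gamma-Y^\gamma=Y^\gamma .$$
Thus $\psi(\Sigma)\le\psi(a_1)\psi(a_2)$. Since $0\le\psi'\le\psi$,
$$\varphi(\Sigma)-\sum_i\varphi(a_i)\le\psi(\Sigma)\sum_ia_i(\Sigma-a_i)\le p^2a_1a_2\psi(a_1)\psi(a_2),$$
which proves (5.1).

*Step 2: revealing digits.* Let $P=p^k$, and let $U$ be a set of at most $s$ integers, distinct modulo $P$. Fix arbitrary $\theta_t\in\mathbb T^d$ for $t\in U$. For $w$ uniform on $\{0,\dots,P-1\}^d$, put
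$$F(\theta)=\Lambda^{-1}\sum_{t\in U}K(\theta_t+tw/P-\theta).$$
We show that
$$\mathbb P(\max F\ge eL_0)\le e^3p^2|U|\bar\kappa^d/\Lambda.\tag{5.2}$$

Write $w/P=\sum_{i=1}^kw_ip^{-i}$, where the $w_i$ are independent and uniform on $\{0,\dots,p-1\}^d$. For $0\le\ell\le k$ and a residue class $I$ modulo $p^\ell$, define
$$F_I(\theta)=\Lambda^{-1}\sum_{t\in U\cap I}K\Bigl(\theta_t+t\sum_{i>\ell}w_ip^{-i}-\theta\Bigr),\qquad\Phi_I=ep^2\int_{\mathbb T^d}\varphi(F_I).$$
In particular $F_{\mathbb Z}=F$. A class $I=c+p^{\ell-1}\mathbb Z$ splits into the classes $I_a=c+ap^{\ell-1}+p^\ell\mathbb Z$, $0\le a<p$, and
$$F_I(\theta+cw_\ell p^{-\ell})=\sum_{a=0}^{p-1}F_{I_a}(\theta-aw_\ell/p).\tag{5.3}$$

Condition on the $w_i$ with $i>\ell$. This fixes the functions $F_{I_a}$, which take values in $[0,s]$. For $0<v\le s$ we have $v\varphi'(v)/\varphi(v)\le1+v^\gamma\le2s^\gamma$. By (3.2), $\varphi(F_{I_a})$ therefore varies by a factor at most $\exp(4qds^\gamma/p)\le e$ on each cube of side $1/p$. So its average over any translate of the grid $(p^{-1}\mathbb Z/\mathbb Z)^d$ is at most $e$ times its integral.

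For $a\ne a'$, the point $(a-a')w_\ell/p$ is uniform on this grid. Hence
$$\mathbb E_{w_\ell}\int\varphi\bigl(F_{I_a}(\theta-aw_\ell/p)\bigr)\varphi\bigl(F_{I_{a'}}(\theta-a'w_\ell/p)\bigr)\,d\theta\le e\int\varphi(F_{I_a})\int\varphi(F_{I_{a'}}).$$
Together with (5.1) and (5.3), this yields
$$\mathbb E_{w_\ell}(1+\Phi_I)\le1+\sum_a\Phi_{I_a}+\sum_{a<a'}\Phi_{I_a}\Phi_{I_{a'}}\le\prod_a(1+\Phi_{I_a}).$$
By Jensen's inequality,
$$\mathbb E\log(1+\Phi_I)\le\sum_a\mathbb E\log(1+\Phi_{I_a}).$$
A class $I$ modulo $P$ contains at most one element of $U$. For such a class $F_I\le1$, so $\varphi(F_I)\le e^2F_I$. Iterating over all levels gives
$$\mathbb E\log(1+\Phi_{\mathbb Z})\le e^3p^2|U|\bar\kappa^d/\Lambda .$$

If $\max F\ge eL_0$, then (3.3) gives $\int\varphi(F)\ge(qd)^{-d}\exp(L_0^\gamma)=1$. In that case $\log(1+\Phi_{\mathbb Z})\ge1$, and Markov's inequality proves (5.2).

*Step 3: passing to $\mathbb G$.* Choose $P=p^k\ge n$. Realize $\xi$ as $\xi_0+w/n$, where $\xi_0$ is uniform on $\mathbb G^d$ and independent of $w$. Write $Pu/n=t_u+f_u$ with $t_u\in\mathbb Z$ and $0\le f_u<1$. The $t_u$, $u\in[n]$, are distinct elements of $[P]$, and
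$$u\xi=u\xi_0+t_uw/P+f_uw/P .$$
Put $J=2qd$, and split $T$ into the sets $T_i=\{u\in T:i/J\le f_u<(i+1)/J\}$, $0\le i<J$. For $u\in T_i$, replacing $f_u$ by $i/J$ changes $K(u\xi-\theta)$ by a factor at most $e$, by (3.2). The resulting shift $(i/J)w/P$ is common to all of $T_i$ and does not affect the maximum over $\theta$. Hence
$$L(\xi)\le e\Lambda\sum_{i=0}^{J-1}\max F^{(i)},$$
where $F^{(i)}$ is the function of Step 2 with $U=\{t_u:u\in T_i\}$ and $\theta_{t_u}=u\xi_0$. If $L(\xi)\ge\Lambda L_1$, then $\max F^{(i)}\ge eL_0$ for some $i$. Condition on $\xi_0$, apply (5.2), and sum over $i$. ∎

The last lemma gives a better tail at a higher threshold.

**Lemma 5.3.** *If $s\bar\kappa^d\le1$, then for every integer $h\ge1$,*
$$\mathbb EL^h\le(qd)^dM_h^h,\qquad M_h=e\cdot7^d(2q)^{h+1}.$$

**Proof.** Let $\tilde\kappa$ be the convolution of $\kappa$ with the Fejér kernel $q^{-1}(\sin\pi qt/\sin\pi t)^2$. It is a trigonometric polynomial of degree less than $q$, with mean $\bar\kappa$ and values in $[0,1]$. The Fejér kernel is at least $4q/\pi^2$ for $|t|\le1/(2q)$. Since $\log\kappa$ is $2q$-Lipschitz, $\tilde\kappa\ge4\kappa/(e\pi^2)\ge\kappa/7$.

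Put $\tilde K(\theta)=\prod_a\tilde\kappa(\theta_a)$ and $\tilde F(\theta)=\sum_{u\in T}\tilde K(u\xi-\theta)$. Given $u_1,\dots,u_{t-1}\in T$, call $u\in[n]$ *dependent* if
$$k_1u_1+\dots+k_{t-1}u_{t-1}+ku\equiv0\pmod n$$
for some integers $|k_i|<q$ and $0<|k|<q$. Each such congruence has at most $\gcd(k,n)<q$ solutions $u$. So at most $q(2q)^t$ values are dependent.

For any other $u$, expansion in Fourier series gives
$$\mathbb E\Bigl[\tilde K(u\xi-\theta)\prod_{i<t}\tilde K(u_i\xi-\theta)\Bigr]=\bar\kappa^d\,\mathbb E\prod_{i<t}\tilde K(u_i\xi-\theta).$$
For dependent $u$ we use $\tilde K\le1$. Summing over $u,u_1,\dots,u_{t-1}\in T$, we obtain
$$\mathbb E\tilde F(\theta)^t\le\bigl(s\bar\kappa^d+q(2q)^t\bigr)\mathbb E\tilde F(\theta)^{t-1}\le(2q)^{t+1}\mathbb E\tilde F(\theta)^{t-1}.$$
Thus $\mathbb E\tilde F(\theta)^h\le(2q)^{h(h+1)}$. By (3.3), $L^h\le(qd)^d(e\cdot7^d)^h\int\tilde F^h$, and the lemma follows. ∎

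### 5.2. Proof of Theorem 4.1

By Lemma 2.1, only the bound on $\nu(A,T)$ needs proof. Suppose first that $q$, $d$ and a number $L_*\ge1$ satisfy
$$\max_j\mathbb EX_j\le\delta/8,\qquad\mathbb E(L-L_*)_+\le\beta\delta/4.\tag{5.4}$$
Take $B=\lceil4L_*\delta^{-1}\log(2n/\beta)\rceil$. By (3.1),
$$\nu(A,T)\le\max_j\frac1B\sum_{l=1}^B\min\{X_j(\xi^{(l)}),L_*\}+\frac1B\sum_{l=1}^B\bigl(L(\xi^{(l)})-L_*\bigr)_+ .$$
By Markov's inequality, the second term reaches $\delta/2$ with probability at most $\beta/2$. For fixed $j$, the variables $Y_l=\min\{X_j(\xi^{(l)})/L_*,1\}$ are independent. Using $e^y\le1+2y$ on $[0,1]$,
$$\mathbb P\Bigl(\sum_lY_l\ge\frac{B\delta}{2L_*}\Bigr)\le\exp\Bigl(\frac{B\delta}{4L_*}-\frac{B\delta}{2L_*}\Bigr)\le\frac\beta{2n}.$$
A union bound gives $\nu(A,T)<\delta$ with probability at least $1-\beta$. The number of measurements satisfies
$$m\le C\lambda L_*q^d\log n.\tag{5.5}$$

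We now arrange (5.4) in two ways. Adding a constant depending on $\delta$ to $\lambda$ only changes $C$ in (4.1). We may therefore assume that $\lambda$ is large in terms of $\delta$, and that $s/\beta\le e^\lambda\le Cs/\beta$.

*First choice.* Let $q=\lceil\exp\sqrt\lambda\rceil$, so that $\frac12\sqrt\lambda\le\log(1/(3\bar\kappa))\le\sqrt\lambda$. Let $d$ be the least integer with
$$e^\lambda(3\bar\kappa)^d\le\exp(-13\sqrt\lambda\log\lambda).$$
Then $\sqrt\lambda\le d\le3\sqrt\lambda$, and Lemma 5.1 gives the first part of (5.4).

Choose a prime $p\in[q^3,2q^3]$. Since $s^\gamma=2^{\log s/\log p}\le\sqrt q$ and $4d\le q$, Lemma 5.2 applies. We have $1/\gamma\le5\sqrt\lambda$ and $d\log(qd)\le\lambda^2$, so $L_*:=L_1\le\exp(11\sqrt\lambda\log\lambda)$. Integrating the tail bound up to $s$ gives
$$\mathbb E(L-L_*)_+\le e^3p^2s\bar\kappa^dL_1\log s\le\beta\exp(-\sqrt\lambda\log\lambda)\le\beta\delta/4 .$$
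Finally, the minimality of $d$ gives
$$q^d=(3\bar\kappa)^{-d}(3+3\log q)^d\le\exp(\lambda+C\sqrt\lambda\log\lambda).$$
Now (5.5) yields the first bound in (4.1).

*Second choice.* Let $q=\lceil\exp(\lambda^{1/3})\rceil$, and let $d$ be least with $s(3\bar\kappa)^d\le\exp(-\lambda^{2/3})$. As above, $\lambda^{1/3}\le d\le3\lambda^{2/3}$, the first part of (5.4) holds, and $q^d\le s\exp(C\lambda^{2/3}\log\lambda)$.

Take $h=\lceil\lambda^{1/3}\rceil+1$ and
$$L_*=M_h\Bigl(\frac{4(qd)^dM_h}{\beta\delta}\Bigr)^{1/(h-1)}.$$
Lemma 5.3 gives $\mathbb E(L-L_*)_+\le L_*^{1-h}\,\mathbb EL^h\le\beta\delta/4$. Since $\log M_h\le C\lambda^{2/3}$ and $d\log(qd)+\log\beta^{-1}\le C\lambda$, we have $\log L_*\le C\lambda^{2/3}$. Now (5.5) yields the second bound in (4.1). ∎

### 5.3. Proofs of Theorem 4.3 and Proposition 4.6(b)

Given $A$, the real and imaginary parts of $A_j^*z$ are centered Gaussians whose variances sum to $\sigma^2$. Each exceeds $a$ times its standard deviation in modulus with probability at most $e^{-a^2/2}$. Hence $\mathbb P(\|A^*z\|_\infty>a\sigma)\le2ne^{-a^2/2}$. Taking $a=\sqrt{2\log(2n/\beta)}$ and applying Theorem 4.1(b) proves Theorem 4.3.

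For the sparse Bernoulli matrix, take $q=\lceil2es/\delta\rceil$ and $B=\lceil\delta^{-1}\log_2(n/\beta)\rceil$. Fix $j$. The quantity $B\sum_{i\in T\setminus\{j\}}|G_{ji}|$ is at most the number of pairs consisting of an $i\in T\setminus\{j\}$ and a block in which columns $i$ and $j$ use the same position. This number is binomial, with at most $sB$ trials and success probability $1/q$. It reaches $\delta B$ with probability at most $(es/(q\delta))^{\delta B}\le\beta/n$. A union bound and Lemma 2.1 prove Proposition 4.6(b). ∎

## 6. Proofs for main results related to lower bounds

### 6.1. Lemmas

We quote two results from additive combinatorics. The first is the Balog–Szemerédi–Gowers theorem; see [18, Section 2.5].

**Lemma 6.1.** *Let $0<\alpha\le1/2$, and let $S\subset\mathbb Z$ be finite and nonempty. Suppose that $v_1-v_2=v_3-v_4$ has at least $\alpha|S|^3$ solutions in $S$. Then some $S_1\subset S$ satisfies $|S_1|\ge\alpha^C|S|$ and $|S_1+S_1|\le\alpha^{-C}|S_1|$, with $C$ absolute.*

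A *convex progression* of dimension $k$ in $\mathbb Z$ is a set $\pi(\mathbb Z^k\cap\mathcal B)$. Here $\pi:\mathbb Z^k\to\mathbb Z$ is a homomorphism and $\mathcal B\subset\mathbb R^k$ is a convex body symmetric about the origin. The next statement is Raghavan's theorem [14, Theorem 1.4] for the group $\mathbb Z$, which has no nontrivial finite subgroups.

**Lemma 6.2.** *Let $S\subset\mathbb Z$ be finite and nonempty, with $|S+S|\le V|S|$. Put $D=C\log(3V)\log\log(3V)$, with $C$ a suitable absolute constant. Then $S$ is covered by at most $e^D$ translates of a convex progression of dimension at most $D$ and size at most $e^D|S|$.*

We use convex progressions through the following observation.

**Lemma 6.3.** *Let $H\ge2$ be an integer. Let $S$ lie in a translate of a convex progression $P$ of dimension at most $D$, and suppose $|S|>(5H)^D$. Then some positive $u\in S-S$ satisfies*
$$|S+\{0,u,\dots,(H-1)u\}|\le10^D|P|.$$

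**Proof.** Assume $S\subset P=\pi(\mathbb Z^k\cap\mathcal B)$, and use the norm with unit ball $\mathcal B$. By the usual volume argument, for $0<\varepsilon\le1$ the body $\mathcal B$ can be partitioned into at most $(5/\varepsilon)^D$ sets of diameter at most $\varepsilon$.

With $\varepsilon=1/H$, two distinct elements of $S$ have preimages in the same part. Their positive difference $u$ satisfies $tu\in P$ for $0\le t<H$. With $\varepsilon=1/2$, we see that $\mathbb Z^k\cap2\mathcal B$ is covered by $10^D$ lattice translates of $\mathbb Z^k\cap\mathcal B$. Hence $|P+P|\le10^D|P|$, and the claim follows. ∎

### 6.2. Proof of Theorem 4.4

Throughout, $s$ is large. Put
$$\ell=\log\log s,\qquad H=\Bigl\lceil\exp\sqrt{(\log s)/\ell}\Bigr\rceil,\qquad R=\exp(\ell^{-5/4}\log s).$$

*Step 1: the support.* Let $Q=p_1\cdots p_h$ be the product of the first $h$ odd primes, with $h$ least such that $Q\ge sR$. Chebyshev's estimates give $p_h=O(\log s)$. Thus $W=Q/s$ and $h$ satisfy
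$$R\le W\le CR\log s,\qquad h\ge\frac{\log s}{2\ell}.$$

Following Green and Ruzsa [6, Section 5], let $c_u\in[Q]$ be congruent to $u^2$ modulo $Q$, and put
$$T_0=\{c_u+tu:1\le u<Q,\ 0\le t<H\}\subset[HQ].$$
For fixed $t$, completing the square shows that $u^2+tu$ takes at most $(p_i+1)/2\le2p_i/3$ values modulo $p_i$. There are $H$ values of $t$, and each residue modulo $Q$ has $H$ representatives in $[HQ]$. Therefore
$$|T_0|\le H^2Q(2/3)^h\le s/3 .$$

Let $a=\lfloor s/3\rfloor$ and $Y=\{a,2a,\dots,\lceil Q/a\rceil a\}$, so that $|Y|\le4W\le s/3$. The set $T_0\cup[a]\cup Y$ lies in $[s^2]$. Extend it to a set $T\subset[n]$ of size $s$.

Suppose that a Fourier matrix with $m\le Ms$ rows is $\Gamma$-reliable on $T$, where $2\Gamma^2\le M$. By Lemma 2.2,
$$\sum_{i\in T}|g(j-i)|\le M\qquad(j\in T).\tag{6.1}$$
Each integer in $[0,Q)$ is $j-i$ for some $j\in Y$ and $i\in[a]$. Since $|g|$ is even,
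$$\sum_{|u|<Q}|g(u)|\le8MW.\tag{6.2}$$

*Step 2: $g$ has many large values.* Let $N=\lfloor Q/2\rfloor$. The matrix $(g(u-v))_{u,v\in[N]}$ is positive semidefinite, with trace $N$ and rank at most $m$. Its squared Frobenius norm is therefore at least $N^2/m$, and so
$$\sum_{|u|<N}|g(u)|^2\ge\frac Nm\ge\frac W{3M}.$$
Put $\eta=1/(48M^2)$ and $S=\{u:|u|<N,\ |g(u)|\ge\eta\}$. By (6.2), the terms outside $S$ contribute at most $8\eta MW=W/(6M)$. As $|g|\le1$,
$$|S|\ge W/(6M).\tag{6.3}$$

*Step 3: the large values have additive structure.* For any $S'\subset S$, choose unimodular $\zeta_v$ with $\zeta_vg(v)=|g(v)|$. The Cauchy–Schwarz inequality gives
$$\eta^2|S'|^2\le\frac1m\sum_{l=1}^m\Bigl|\sum_{v\in S'}\zeta_v\chi(\omega_lv)\Bigr|^2\le\sum_{v,v'\in S'}|g(v-v')|.\tag{6.4}$$
Let $\rho(t)$ count the pairs $(v,v')\in S^2$ with $v-v'=t$. It vanishes for $|t|\ge Q$. By (6.4), Cauchy–Schwarz, (6.2) and (6.3),
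$$\eta^4|S|^4\le\sum_t\rho(t)^2\sum_{|t|<Q}|g(t)|^2\le8MW\sum_t\rho(t)^2\le\frac{|S|}\eta\sum_t\rho(t)^2 .$$
So Lemma 6.1 applies with $\alpha=\eta^5$. Apply Lemma 6.2 to the resulting set $S_1$, and keep the translate containing the most elements of $S_1$. We obtain a set $S'\subset S$ inside a translate of a convex progression $P$ of dimension at most $D$, where
$$D=O\bigl(\sqrt{\log s}/\ell\bigr),\qquad|S'|\ge e^{-D}M^{-C}R,\qquad|P|\le e^{2D}|S'|.$$

Our parameters satisfy
$$D+\log M=o(\log H),\qquad D\log H+\log M=o(\log R).\tag{6.5}$$
In particular $|S'|>(5H)^D$. Lemma 6.3 gives an integer $0<u<Q$ such that $E=\{0,u,\dots,(H-1)u\}$ and $Z=S'+E$ satisfy
$$|Z|\le10^De^{2D}|S'|\le e^{5D}|S'|.\tag{6.6}$$

*Step 4: the contradiction.* Since $c_u+E\subset T$ and $|g|\le1$, (6.1) gives
$$\sum_{f,f'\in E}|g(f-f')|^2\le HM.$$
Write $|g(t)|^2=\int\chi(t\theta)\,d\mu(\theta)$, where $\mu$ is the distribution of $\omega_l-\omega_{l'}$ for independent uniform $l,l'\in[m]$. Each $v\in S'$ has $H$ representations $v=k-f$ with $k\in Z$ and $f\in E$. Starting from (6.4) and Cauchy–Schwarz, we get
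$$\begin{aligned}
\eta^4|S'|^2&\le\sum_{v,v'\in S'}|g(v-v')|^2\le\frac1{H^2}\sum_{k,k'\in Z}\ \sum_{f,f'\in E}|g(k-f-k'+f')|^2\\
&=\frac1{H^2}\int\Bigl|\sum_{k\in Z}\chi(k\theta)\Bigr|^2\Bigl|\sum_{f\in E}\chi(f\theta)\Bigr|^2d\mu(\theta)\\
&\le\frac{|Z|^2}{H^2}\sum_{f,f'\in E}|g(f-f')|^2\le\frac{M|Z|^2}H .
\end{aligned}$$
By (6.6), $H\le M\eta^{-4}e^{10D}$. This contradicts (6.5). ∎

**Remark 6.4.** Lemma 6.2 is taken from a preprint. The earlier published theorem of Sanders and Konyagin [16] gives its conclusion with $D=O((\log 2V)^{3+o(1)})$. With that input, (6.5) and hence the whole proof hold for $M=\exp((\log s)^{1/7})$. This already excludes $m=s(\log n)^{O(1)}$.

### 6.3. Proof of Proposition 4.6(a)

For $i\ne j$, the entry $G_{ji}$ is the average of $m$ independent centered unimodular variables. Thus $\mathbb E|G_{ji}|^2=1/m$ and $\mathbb E|G_{ji}|^4\le3/m^2$. Hölder's inequality gives $\mathbb E|G_{ji}|\ge(3m)^{-1/2}$.

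Fix $j\in T$ and put $Y=\sum_{i\in T\setminus\{j\}}|G_{ji}|$. Then $\mathbb EY\ge(s-1)/\sqrt{3m}$ and $\mathbb EY^2\le(s-1)^2/m$. By the Paley–Zygmund inequality, $Y\ge(s-1)/(2\sqrt{3m})$ with probability at least $1/12$. This event meets the event of reliability, on which $Y\le2\Gamma^2$ by Lemma 2.2. Hence $m\ge(s-1)^2/(48\Gamma^4)$. ∎
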